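# Positive Definiteness of Latent Correlation Estimates for High-Dimensional Mixed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Gaussian graphical models for mixed data are fitted from a matrix of pairwise correlation estimates. This matrix can be indefinite and is routinely repaired by projection. We ask how many observations $n$ of $d$ variables make the repair unnecessary. For Pearson correlations the answer is $n>d$. For polychoric and polyserial correlations we find three answers. Under weak dependence, there is a sharp threshold linear in $d$, which we determine for arbitrary mixtures of margins. Under a single common factor, order $d^2$ observations are necessary and sufficient as soon as discrete and continuous variables are mixed, or binary variables differ in prevalence. For the Winsorized copula estimator of Göbler et al., a mixed factor model has a sharp threshold of order $d^4/\log^2 d$.

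## 1 Introduction

Latent Gaussian models allow continuous, binary and ordinal variables to be analyzed in one graph. Each discrete variable is regarded as a thresholded Gaussian variable, and the graph is the support of the latent precision matrix. Since the joint likelihood is intractable, the latent correlations are estimated one pair at a time. Fan et al. (2017) do this with Kendall's tau. Göbler et al. (2022) handle general mixed data with polychoric and polyserial correlations (Olsson, 1979; Olsson et al., 1982). They propose a likelihood estimator and a nonparanormal estimator, and project the result onto the positive semidefinite cone before running the graphical lasso. We determine when that projection is needed.

Three lines of work bear on this question. The first is psychometric. Indefinite polychoric matrices are a familiar nuisance (Wothke, 1993), and their occurrence and repair have been studied by simulation (Debelak and Tran, 2013; Cheng, 2024).

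The second bounds the estimation error. Entrywise bounds are given by Göbler et al. (2022). Operator norm bounds are available for Kendall's tau (Wegkamp and Zhao, 2016) and for signs of Gaussian variables (Dirksen et al., 2022). These yield sufficient conditions for definiteness, but no necessary ones.

The third uses random matrix theory. The closest result is that of Jurczak and Rohde (2017), who find the exact definiteness threshold for covariance matrices with missing entries when the coordinates are independent and identically distributed. Hansen (2026) studies correlation matrices perturbed by independent entrywise noise. We know of no threshold result for polychoric or polyserial matrices.

Our contributions are the following.

- Under weak dependence, we give a sharp threshold, linear in $d$. It has two competing terms, one from the information lost by discretization and one from the bias of the individual estimates.
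- Under common factors, we find the limiting probability of definiteness on the scale $n\asymp d^2$. Two groups of variables can each need only about linearly many observations while their union needs quadratically many.
- We identify the leading bias of the nonparanormal estimator and show that it produces a sharp, nearly quartic threshold.

Section 2 introduces the model and the estimators. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2 Background and model set-up

**Definition 2.1 (Latent Gaussian model).** Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. A continuous variable $X_j$ equals $Z_j$ up to unknown location and scale. A discrete variable equals $x_j^r$ when $\Gamma_j^{r-1}\le Z_j<\Gamma_j^r$, for unknown thresholds $-\infty=\Gamma_j^0<\dots<\Gamma_j^{l_j+1}=\infty$.

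We observe $n$ independent copies of $X$. A pair belongs to *Case I* if both variables are continuous, to *Case II* if one is, and to *Case III* if neither is. Both estimators below have unit diagonal.

**Definition 2.2 (Two-step likelihood estimator $\hat\Sigma$).** Estimate continuous margins by their sample means and variances, and thresholds by applying $\Phi^{-1}$ to cumulative proportions. With these fixed, $\hat\Sigma_{jk}$ maximizes the likelihood of $(X_j,X_k)$ over $[-1,1]$. The three cases give the Pearson, polyserial and polychoric correlations.

**Definition 2.3 (Nonparanormal estimator $\check\Sigma$; Göbler et al., 2022).** In Case I, $\check\Sigma_{jk}=2\sin(\pi\hat\rho^{Sp}_{jk}/6)$, with $\hat\rho^{Sp}$ Spearman's rho. In Case III, $\check\Sigma_{jk}=\hat\Sigma_{jk}$. In Case II, with $X_k$ continuous, clip its empirical distribution function to $[\delta_n,1-\delta_n]$ and apply $\Phi^{-1}$ to obtain $\hat f$. Then

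$$
\check\Sigma_{jk}=\frac{\widehat{\operatorname{Cov}}(\hat f(X_k),X_j)}{\widehat{\operatorname{sd}}(\hat f(X_k))\sum_{r=1}^{l_j}\phi(\hat\Gamma_j^r)(x_j^{r+1}-x_j^r)},
\qquad \delta_n=\frac1{4n^{1/4}\sqrt{\pi\log n}}.
$$

The constant $\delta_n$ comes from Liu et al. (2009). As $\check\Sigma$ is invariant under increasing transformations of the continuous variables, our results for it hold throughout the latent Gaussian copula model.

**Assumption 2.1 (in force throughout).** For a fixed $K$, we have $n,d\to\infty$, $d\le n^K$ and $\Sigma\succeq I/K$. Each discrete variable has at least two levels, coded by increasing integers in $[0,K]$, and each level has probability at least $1/K$.

We write $P_n$ for the sample average, $\|\cdot\|$ for the operator norm, and "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $n$ or $d$.

**Lemma 2.1.** There are centered influence functions $I_{jk}(X_j,X_k)$, determined by the law of the pair and with uniformly bounded moments of each order, such that whp

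$$
\max_{j\ne k}|\hat\Sigma_{jk}-\Sigma_{jk}-P_nI_{jk}|\le C\log n/n .
$$

It follows that $\|\hat\Sigma-\Sigma\|_F=O_P(d/\sqrt n)$. Thus $\hat\Sigma$ is positive definite whp if $n/d^2\to\infty$.

## 3 Critical sample sizes

### 3.1 Weak dependence

Define

$$
g_j=E[Z_j\mid X_j],\quad v_j=Eg_j^2,\quad h_j=\frac{g_j}{v_j},\quad \beta_j=\frac{E[g_jZ_j^2]}{v_j^2},\quad M=\operatorname{Cov}(h).
$$

Continuous variables have $v_j=1$ and $\beta_j=0$. Since $\operatorname{Cov}(h,Z)=\Sigma$, we have $M-\Sigma=\operatorname{Cov}(h-Z)\succeq0$. The eigenvalues $\varrho_1\le\dots\le\varrho_d\le1$ of $M^{-1}\Sigma$ are the squared canonical correlations between $Z$ and $h$. Put

$$
n_*=\inf_{0<s<\varrho_1}\max\left\{\frac{1-s}{s}\sum_{i=1}^d\frac1{\varrho_i-s},\ \ \frac12\beta^T(\Sigma-sM)^{-1}\beta\right\}. \tag{1}
$$

**Theorem 3.1.** Suppose that $\max_j\sum_k|\Sigma_{jk}|\le K$ and that at least one variable is discrete. Then $d\le n_*\le Cd$. For every fixed $\eta>0$, the matrix $\hat\Sigma$ is whp positive definite if $n\ge(1+\eta)n_*$, and whp indefinite if $n\le(1-\eta)n_*$.

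The first term in (1) measures sampling noise. The second reflects the bias $-\beta_j\beta_k/(2n)$ of the estimate for a nearly independent pair. This bias is negligible in each entry, but it has rank one and can have operator norm of order $d/n$.

### 3.2 Common factors

We now consider

$$
Z_j=\lambda_j^TF+\psi_j\varepsilon_j,\qquad \psi_j^2=1-|\lambda_j|^2\ge1/K, \tag{2}
$$

where $F$ has fixed dimension and $F,\varepsilon_1,\dots,\varepsilon_d$ are independent and standard normal. With one factor, these are the leaves of a star graph. The *type* of a variable consists of its loading and its margin, which is either continuous or a list of thresholds.

Suppose first that there are $m$ fixed types, with $\lambda_a\neq0$ and limiting proportions $p_a>0$. For two distinct variables $X_a,X_b'$ of types $a,b$, with influence function $I_{ab}$, let

$$
\gamma_{ab}=E[I_{ab}\mid F],\qquad u_{ab}=E[I_{ab}\mid F,X_a]-\gamma_{ab}.
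$$

Let $\mathbf G$ be a centered Gaussian symmetric $m\times m$ matrix whose entries have the same covariances as the $\gamma_{ab}$. Define

$$
D=\operatorname{diag}\Big(\frac{\psi_a^2}{p_a}\Big),\qquad B_{bc}=\sum_a\frac{p_a}{\psi_a^2}E[u_{ab}u_{ac}],\qquad N=\Big\{y\in\mathbb R^m:\sum_ay_a\lambda_a=0\Big\}.
$$

**Theorem 3.2.**

(i) Let $d/\sqrt n\to\kappa<\infty$, where $\kappa$ is not one of the at most $m$ values for which the form $D-\kappa^2B$ is singular on $N$. Then $P(\hat\Sigma\succ0)$ and $P(\hat\Sigma\succeq0)$ both converge to

$$
\mathcal P(\kappa)=P\big(D+\kappa\mathbf G-\kappa^2B\text{ is positive definite on }N\big).
$$

(ii) Suppose that the support of some $y\in N$ contains a discrete type. Suppose also that the vectors $(\lambda_b,\Gamma_b^s)$, for discrete $b$ in this support and $1\le s\le l_b$, are distinct up to sign. Then $y^TBy>0$. Consequently $\mathcal P(\kappa)\to0$ as $\kappa\to\infty$, and $\hat\Sigma$ is whp indefinite whenever $n=o(d^2)$.

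The quadratic order does not depend on having finitely many types.

**Corollary 3.3.** In a one-factor model, let the empirical distribution of the types converge weakly. Suppose that the support of the limit contains two types $a,b$ with nonzero loadings such that either

- one is discrete and the other continuous, or
- both are discrete and $(\lambda_a,\Gamma_a^r)\ne\pm(\lambda_b,\Gamma_b^s)$ for all finite thresholds.

Then $\hat\Sigma$ is whp positive definite if $n/d^2\to\infty$, and whp indefinite if $n/d^2\to0$.

Heterogeneity is essential here.

**Proposition 3.4.** If all variables in (2) have the same fixed type, with nonzero loading, then $\hat\Sigma$ is whp positive definite whenever $n/d\to\infty$.

The reason for the quadratic order is that errors in the same row of $\hat\Sigma$ share the components $u_{ab}$. These create a perturbation of norm of order $d/\sqrt n$. For Pearson correlations, $u_{ab}$ is linear in $\lambda_b$, so the large eigenvalues of $\Sigma$ absorb the perturbation. With discrete variables, it also acts on contrasts between types, where $\Sigma$ is only of order one.

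For discrete data, the proof of Theorem 3.2 applies to any symmetric, smooth function of the two-way table that returns the true correlation at model tables. No other pairwise estimator of this kind avoids the quadratic order.

### 3.3 The nonparanormal estimator

For discrete data, $\check\Sigma=\hat\Sigma$. For mixed data, Winsorization inflates the Case II entries. Let $\Sigma^\times$ agree with $\Sigma$ on those entries and vanish elsewhere.

**Lemma 3.5.** Whp, $\max_{j,k}|\check\Sigma_{jk}-\Sigma_{jk}-2\delta_n\Sigma^\times_{jk}|\le C\delta_n/\sqrt{\log n}$.

In particular, the exponent in the $n^{-1/4}$ rate of Göbler et al. (2022) cannot be improved. In model (2), let $A_1$ and $A_2$ be the sums of $\lambda_j\lambda_j^T/\psi_j^2$ over the discrete and the continuous variables, respectively.

**Theorem 3.6.** Suppose that $A_1,A_2\succeq(d/K)I$, and put $\mu=\lambda_{\min}(A_1^{-1}+A_2^{-1})$. For every fixed $\eta>0$, the matrix $\check\Sigma$ is whp positive definite if $4\delta_n\le(1-\eta)\mu$, and whp indefinite if $4\delta_n\ge(1+\eta)\mu$.

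The critical sample size solves $n(\pi\log n)^2=\mu^{-4}$. Since $\mu\asymp1/d$, it has order $d^4/\log^2d$.

## 4 Numerical illustrations

The values in this section come from the formulas above, not from simulation.

**Independent variables with a common margin.** Put $s_0=1-\sqrt{1-v}$ and $b=v\beta^2/2$. Then (1) becomes

$$
\frac{n_*}{d}=\begin{cases}s_0^{-2},& s_0(1+b)\le1,\\[2pt] \dfrac{b(1+b)}{v(1+b)-1},&\text{otherwise.}\end{cases}
$$

The first branch has the same form as the threshold of Jurczak and Rohde (2017), with $v$ in place of the observation probability. The second has no counterpart there. For binary variables with threshold $\Gamma$ and prevalence $p$, we have $v=\phi(\Gamma)^2/\{p(1-p)\}$ and $\beta=\Gamma/v$.

| Prevalence | 50% | 25% | 10% | 5% | 2% | 1% |
|---|---|---|---|---|---|---|
| $s_0^{-2}$ | 6.34 | 9.72 | 28.0 | 70.5 | 263 | 749 |
| $n_*/d$ | 6.34 | 9.72 | 28.0 | 70.5 | 267 | 821 |

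The bias determines the threshold below a prevalence of about 3%.

**Equicorrelated variables.** Let all latent correlations equal $\rho\in(0,1)$, and let all binary variables share one threshold.

| Variables | Estimator | Sample size for definiteness |
|---|---|---|
| All continuous | $\hat\Sigma$ | $n>d$ |
| All binary | $\hat\Sigma=\check\Sigma$ | $n/d\to\infty$ suffices |
| Half of each | $\hat\Sigma$ | order $d^2$ |
| Half of each | $\check\Sigma$ | threshold at $n(\pi\log n)^2=\{\rho d/(4-4\rho)\}^4$ |

## 5 Conclusion

An indefinite latent correlation estimate need not indicate misspecification or sparse tables. With a common factor and mixed variables, it is the typical outcome under the true model throughout the range $n=o(d^2)$. For the nonparanormal estimator, that range extends almost to $d^4$.

Our results keep level probabilities away from zero, and Theorem 3.1 covers $\check\Sigma$ only for discrete data. Dependence between the two regimes, such as graphs with many moderately sized hubs, remains open.

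# Supplementary Materials

Write $\epsilon=\sqrt{\log n/n}$ and $\mathbb D_n=P_n-P$. If $V$ has bounded moments of every order, truncation at $n^{1/4}$ and Bernstein's inequality give $|\mathbb D_nV|\le C_A\epsilon$ with probability $1-O(n^{-A})$, for any fixed $A$. We use this simultaneously for polynomially many $V$. By equivariance, we take $X_j=Z_j$ for continuous variables.

## S1 Proof of Lemma 2.1

Fix a pair. Let $\vartheta=(\rho,\theta_j,\theta_k)$, where $\theta_j$ lists the thresholds, or the mean and standard deviation, of $X_j$. The true parameters range over finitely many compact sets. Let $\ell(\vartheta)$ be the logarithm of the ratio of the joint density to the product of the marginal densities.

On compact parameter sets with $|\rho|<1$, the function $\ell$ and each of its derivatives are bounded by a polynomial in the continuous observations. In Case II, this follows from

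$$
\phi(a)+\phi(b)\le C(1+|a|+|b|)\{\Phi(b)-\Phi(a)\},\qquad b-a\ge c,
$$

with infinite endpoints omitted from the polynomial factor. The probability of an observable quadrant has a positive derivative in $\rho$. Hence $\rho$ is identifiable and its Fisher information $\mathcal I$ is positive.

*Consistency.* The marginal estimates and Pearson's correlation are uniformly consistent. In Cases II and III, evaluate $\ell$ at the estimated margins. Then $\ell\le C$ everywhere, and $\ell=0$ at $\rho=0$.

As $\rho\to1$, we have $\ell\to-\infty$ uniformly on an event whose sample frequency is whp bounded below. In Case II, take $\{X_j=x_j^1,\ Z_k\ge\Gamma_j^1+1\}$. In Case III, take whichever of the two extreme discordant cells does not cross the diagonal. The limit $\rho\to-1$ is symmetric.

All maximizers therefore lie in a fixed compact subinterval of $(-1,1)$. There, a polynomial grid and the derivative bounds give uniform convergence of the log-likelihood. Identifiability and compactness give consistency, uniformly over pairs.

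*Expansion.* Let $\Xi$ consist of $\partial_\rho\ell$ and the marginal estimating functions. The latter are $1\{X_j\le x_j^r\}-\Phi(\Gamma_j^r)$ for a discrete variable, and the two moment equations for a continuous one. Then $P_n\Xi(\hat\vartheta)=0$. The Jacobian $J=P\dot\Xi$ is block triangular and has a uniformly bounded inverse.

Put $\Delta=-J^{-1}\mathbb D_n\Xi$. Taylor's theorem gives first $\hat\vartheta-\vartheta=O(\epsilon)$, and then

$$
\hat\vartheta-\vartheta=\Delta-J^{-1}\Big\{(\mathbb D_n\dot\Xi)\Delta+\tfrac12P\ddot\Xi[\Delta,\Delta]\Big\}+O(\epsilon^3), \tag{3}
$$

whp uniformly over pairs. Take $I_{jk}$ to be the first coordinate of $-J^{-1}\Xi$. ∎

For later use, $I_{jk}-\partial_\rho\ell/\mathcal I$ is *additive*, meaning a function of $X_j$ plus a function of $X_k$. In Case I, $I_{jk}=Z_jZ_k-\rho(Z_j^2+Z_k^2)/2$.

## S2 Proof of Theorem 3.1

### S2.1 Linearization

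The next lemma is in the spirit of the linearization of kernel matrices by El Karoui (2010), where a second-order term also survives with rank one. Put $\bar h=P_nh$ and $\Sigma_n=\Sigma-\beta\beta^T/(2n)$.

**Lemma S1.** If $n\asymp d$, then $\|\hat\Sigma-(P_nhh^T-\bar h\bar h^T-M+\Sigma_n)\|\to0$ in probability.

*Proof.* The functions and coefficients in (3) are Lipschitz in $\rho$, with polynomial envelopes. Replace them by their values at $\rho=0$, while retaining the true centering in $\mathbb D_n$. This changes (3) by $O(|\Sigma_{jk}|\epsilon)$.

Let primes denote derivatives in $\rho$. Differentiating the bivariate normal density at $\rho=0$ gives

$$
\ell'=g_jg_k,\qquad \ell''+\ell'^2=E[Z_j^2-1\mid X_j]\,E[Z_k^2-1\mid X_k]. \tag{4}
$$

The first row of $J$ is now $(-v_jv_k,0,\dots,0)$, so $\Delta_\rho=\mathbb D_n(h_jh_k)$. In the first coordinate of the quadratic part of (3), the terms without a factor $\Delta_\rho$ are $(v_jv_k)^{-1}$ times

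$$
\Delta_j^T\mathbb D_n(\dot g_jg_k)+\Delta_k^T\mathbb D_n(g_j\dot g_k)+(\Delta_j^TE\dot g_j)(\Delta_k^TE\dot g_k). \tag{5}
$$

Here dots denote derivatives in the marginal parameters. Differentiating $E_\theta g_j(\theta)=0$ gives $\Delta_j^TE\dot g_j=-P_ng_j$. If we center $\dot g_j$ and $\dot g_k$ in the first two terms of (5), what is left over is therefore $-(P_ng_j)(P_ng_k)$. Hence, for $j\neq k$,

$$
\hat\Sigma_{jk}=\Sigma_{jk}+\mathbb D_n(h_jh_k)-\bar h_j\bar h_k+Q_{jk}/n+O(|\Sigma_{jk}|\epsilon+\epsilon^3).
$$

Here $Q_{jk}$ is a sum of boundedly many products $n\,\mathbb D_n(ab)\,\mathbb D_nf$, where $a(X_j)$ and $b(X_k)$ are centered and $f=f(X_j,X_k)$. Set $Q_{jj}=0$. The remainder has norm $O(\epsilon+d\epsilon^3)=o(1)$, and the diagonal of the matrix in the lemma is $O(\epsilon)$.

Under independence, such a product has mean zero if $f$ depends on only one variable. The other products have total mean

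$$
\frac{E\ell'\ell''+\frac12E\ell'''}{(v_jv_k)^2}=-\frac{E[\ell'(\ell''+\ell'^2)]}{2(v_jv_k)^2}=-\frac{\beta_j\beta_k}2,
$$

by (4) and Bartlett's identity $E\ell'''+3E\ell'\ell''+E\ell'^3=0$. Under the true law, the mean changes by $O(|\Sigma_{jk}|)$.

It remains to show that $\|Q-EQ\|=o_P(d)$. We prove $E\operatorname{tr}(Q-EQ)^4=o(d^4)$. Each summand of the expanded trace has bounded expectation. All but $o(d^4)$ summands involve four distinct variables whose latent correlations are at most $d^{-1/2}$ in absolute value.

Take any sequence of such quadruples, and pass to a subsequence on which the margins converge. By the central limit theorem and the moment bounds, we may compute the limiting expectation with $\sqrt n\,\mathbb D_n$ replaced by its Gaussian limit $\mathbb W$ under the product law.

For one edge $jk$ of the cycle, split each $f$ into an additive part and a part $f^\circ$ with zero conditional mean given either variable. The variables $\mathbb W(ab)$ and $\mathbb W(f^\circ)$ are jointly independent of the values of $\mathbb W$ at functions of a single variable or of any other pair. Conditionally on those values, $Q_{jk}$ has constant mean and the other three factors are fixed. The limiting expectation is therefore zero. ∎

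### S2.2 The smallest eigenvalue

**Lemma S2.** Let $n\asymp d$, and let $y_1,\dots,y_n$ be independent copies of $y\in\mathbb R^d$ with $Eyy^T=I$. Assume that

(a) $E(u^Ty)^4\le C$ for all unit vectors $u$;

(b) $y^TQy-\operatorname{tr}Q\to0$ in probability for all deterministic $Q\succeq0$ with $\operatorname{tr}Q=O(1)$ and $\|Q\|\to0$.

Let $T$ be deterministic and symmetric with $\|T\|\le C$. Put $S=P_nyy^T$ and $\varphi(t)=n^{-1}\operatorname{tr}(t-T)^{-1}$. Then

$$
\lambda_{\min}(S-T)=e+o_P(1),\qquad e=\sup_{t>\lambda_{\max}(T)}\Big\{\frac1{1+\varphi(t)}-t\Big\}.
$$

The expression in braces comes from the equation of Marchenko and Pastur (1967). Our lower bound adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the regularity shifts of Chafaï and Tikhomirov (2018).

*Proof of the lower bound.* Increasing $t$ by $\eta$ lowers the expression in braces by at most $\eta$. It therefore suffices to treat $t\ge\lambda_{\max}(T)+\eta$, for which $\varphi(t)=O(1)$.

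Start from $A=-T$ and $z=-t$, and add the matrices $y_iy_i^T/n$ to $A$ one at a time. We move $z<\lambda_{\min}(A)$ so that the potential $n^{-1}\operatorname{tr}(A-z)^{-1}$ never increases.

Let $L=n^{1/4}$. Before each step, if $\lambda_{\min}(A)-z<L/n$, lower $z$ by $L/n$. This reduces the potential by at least $1/(2L)$, so these shifts total $O(L^2/n)=o(1)$. Afterwards $R=(A-z)^{-1}$ satisfies $\|R\|\le n/L$.

Put $\omega=1-L^{-1/2}$. For $0\le\tau\le\sqrt L/n$, the matrix $(A-z-\tau)^{-1}$ commutes with $R$ and lies between $R$ and $R/\omega$. The Sherman–Morrison formula gives

$$
\operatorname{tr}(A+y_iy_i^T/n-z-\tau)^{-1}-\operatorname{tr}R\le\Big(\frac\tau\omega-\frac{\omega q_2}{n(1+q_1)}\Big)\operatorname{tr}R^2,
$$

where $q_1=y_i^TRy_i/n$ and $q_2=y_i^TR^2y_i/\operatorname{tr}R^2$. We may thus raise $z$ by

$$
\tau=n^{-1}\min\{\sqrt L,\ \omega^2q_2/(1+q_1)\}.
$$

Conditionally on the past, $Eq_2=1$, $Eq_2^2\le C$ by (a), and $q_1\le\varphi(t)+o_P(1)$ uniformly by (b). So $n\tau$ has conditional mean at least $(1+\varphi(t))^{-1}-o(1)$ and bounded conditional variance. Summing the $n$ steps and applying Chebyshev's inequality proves the lower bound.

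*Proof of the upper bound.* Let $A=S-T$ and $A_1=A-y_1y_1^T/n$. If $u$ is a bottom unit eigenvector of $A_1$, then

$$
0\le\lambda_{\min}(A)-\lambda_{\min}(A_1)\le(u^Ty_1)^2/n.
$$

The Efron–Stein inequality gives $\operatorname{Var}\lambda_{\min}(A)=O(1/n)$. It thus suffices to rule out $E\lambda_{\min}(A)\ge e+3\eta$ along a subsequence.

Suppose this holds. Put $x=e+\eta$, $f(s)=1/\max(s-x,\eta)$, $R=f(A)$ and $R_1=f(A_1)$. The events

$$
\mathcal E_1=\{\lambda_{\min}(A_1)\ge x+\eta\}\subset\mathcal E=\{\lambda_{\min}(A)\ge x+\eta\}
$$

hold whp. On $\mathcal E$ we have $SR=I+(T+x)R$. By exchangeability, uniformly over unit vectors $u,w$,

$$
u^T\{I+(T+x)ER\}w=E[(u^Ty_1)(y_1^TRw)1_{\mathcal E}]+o(1). \tag{6}
$$

Also $E[(y_1^TRw)^21_{\mathcal E}]=E[w^TRSRw\,1_{\mathcal E}]\le C$. By (a) and Cauchy–Schwarz, we may replace $\mathcal E$ by $\mathcal E_1$ in (6). On that event,

$$
y_1^TRw=\frac{y_1^TR_1w}{1+y_1^TR_1y_1/n},\qquad 0\preceq R_1-R\preceq R_1y_1y_1^TR_1/n.
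$$

The second relation gives $\|ER_1-ER\|\to0$.

By interlacing, removing or changing one observation changes $\operatorname{tr}f(A)$ by $O(1)$. Efron–Stein and (b) then show that the denominator above is $1/k+o_P(1)$, where $k=(1+n^{-1}\operatorname{tr}ER)^{-1}$. That denominator is at least one, and $(u^Ty_1)(y_1^TR_1w)$ is bounded in $L^2$. So the right side of (6) is $k\,u^T(ER)w+o(1)$.

With $t=k-x$, we obtain $(t-T)ER=I+o(1)$ in operator norm. Test this on a top eigenvector of $T$. Since $0\preceq ER\preceq I/\eta$, it follows that $t\ge\lambda_{\max}(T)+\eta/2$. Hence $ER=(t-T)^{-1}+o(1)$, and

$$
x=k-t=\frac1{1+\varphi(t)}-t+o(1)\le e+o(1),
$$

a contradiction. ∎

### S2.3 Completion of the proof

For centered $f_j$, the Hermite expansion gives $|Ef_j(Z_j)f_k(Z_k)|\le|\Sigma_{jk}|\,\|f_j\|_2\|f_k\|_2$. Thus

$$
\|\operatorname{Cov}((f_j(Z_j))_j)\|\le K\max_j\|f_j\|_2^2. \tag{7}
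$$

In particular, $I/K\preceq M\preceq CI$ and $\varrho_1\ge c$. Taking $s=\varrho_1/2$ gives $n_*\le Cd$. The first term of (1) is at least $d/s$, so $n_*\ge d$. For a discrete variable $j$, we also have $\varrho_1\le v_j\le1-c$.

*Verification of (a) and (b).* Take $y=M^{-1/2}h$. Theorem 1(i) of Chen et al. (2015) states that $\Sigma\preceq KI$ implies

$$
E\prod_jf_j(Z_j)\le\prod_j\big(Ef_j(Z_j)^K\big)^{1/K}
$$

for nonnegative $f_j$. With $f_j=e^{u_jh_j}$, this gives $Ee^{u^Th}\le e^{C|u|^2}$ and hence (a).

For (b), approximate each $h_j$ within $\eta$ in $L^2$ by a centered $C_\eta$-Lipschitz function of $Z_j$. By (7) and the Gaussian Poincaré inequality, $|Q^{1/2}y|$ has standard deviation at most $C\eta+C_\eta\|Q\|^{1/2}$. Its second moment is $\operatorname{tr}Q$, so (b) follows. Both arguments also apply to the vector $(1,y)$.

*The case $n\asymp d$.* Put $T=I-M^{-1/2}\Sigma_nM^{-1/2}\succeq0$. Lemma S1 gives

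$$
M^{-1/2}\hat\Sigma M^{-1/2}=S-\bar y\bar y^T-T+o_P(1).
$$

Substituting $t=1-s$ in Lemma S2 yields

$$
e=\sup_{s:\ \Sigma_n\succ sM}\frac{s-(1-s)\varphi_s}{1+\varphi_s},\qquad \varphi_s=\frac1n\operatorname{tr}M(\Sigma_n-sM)^{-1}. \tag{8}
$$

The constraint holds exactly when $s<\varrho_1$ and the second term of (1) is less than $n$.

Suppose that $n\ge(1+\eta)n_*$. Choose $s$ for which both terms of (1) are at most $(1-c)n$; then $s\ge d/n$. The second term and each ratio $(1-s)/(\varrho_i-s)$ are nondecreasing in $s$. Multiplying $s$ by a constant slightly below one therefore preserves these bounds, with a smaller $c$, and ensures $\Sigma_n-sM\succeq cI$.

The rank-one difference between $\Sigma_n$ and $\Sigma$ now changes $\varphi_s$ by $O(1/n)$. So the ratio in (8) is bounded below by a positive constant. Apply Lemma S2 to $(1,y)$ and $0\oplus T$, which again changes $\varphi_s$ by $O(1/n)$. Whp,

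$$
\begin{pmatrix}1&\bar y^T\\ \bar y&S-T\end{pmatrix}\succeq cI.
$$

The Schur complement $S-\bar y\bar y^T-T$ has the same lower bound, so $\hat\Sigma\succ0$ whp.

Suppose next that $n\le(1-\eta)n_*$, and that $e\ge-o(1)$ along a subsequence. Then some feasible $s$ satisfies $s\ge\varphi_s/(1+\varphi_s)-o(1)$. Together with $s\le1-c$ and $\varphi_s\ge d/\{n(1-s)\}$, this gives $\varphi_s\le C$ and $s\ge c$. Hence $(1-s)\varphi_s/s\le1+o(1)$. As $\Sigma_n\preceq\Sigma$, both terms of (1) are at most $n(1+o(1))$, a contradiction. Thus $e\le-c$, and $\hat\Sigma$ is whp indefinite.

*Other ratios.* If $n/d\to\infty$, append independent continuous variables until the dimension is a small constant multiple of $n$. If $n/d\to0$, retain $2n$ variables, including a discrete one. The proportional case applies to the resulting matrix and gives the claim. A subsequence argument completes the proof. ∎

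## S3 Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.4

Write $\Sigma=\Lambda\Lambda^T+\Psi$, with $\Psi=\operatorname{diag}(\psi_j^2)$. For $j,k$ of types $a,b$, Hoeffding's decomposition conditional on $F$ reads

$$
I_{jk}=\gamma_{ab}(F)+u_{ab}(F,X_j)+u_{ba}(F,X_k)+w_{jk}.
$$

The term $w_{jk}$ has mean zero given $(F,\varepsilon_j)$, and also given $(F,\varepsilon_k)$. Define $G_{jk}=P_n\gamma_{ab}$ and $U_{jk}=P_nu_{ab}(F,X_j)$ for all $j,k$. Define $W_{jk}=P_nw_{jk}$ for $j\ne k$, and $W_{jj}=0$. By Lemma 2.1, whp in operator norm,

$$
\hat\Sigma=\Lambda\Lambda^T+\Psi+G+U+U^T+W+O(\epsilon+d\epsilon^2). \tag{9}
$$

**Proof of Theorem 3.2(i).** Expand $E\operatorname{tr}W^4$. For four distinct variables, a product of four $w$'s has mean zero unless all four come from the same observation. These cycles contribute $O(d^4/n^3)$. The remaining cycles contribute $O(d^3/n^2)$. Hence $\|W\|=o_P(1)$.

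Decompose $x=x_0+x_1$, where $x_0$ is constant within types and $x_1$ sums to zero within each type. Write the entries of $x_0$ as $\sqrt d\,y_a/d_a$, where $d_a$ counts the variables of type $a$. Then $\Lambda^Tx_1=0$, $Gx_1=Ux_1=0$ and $x_1^T\Psi x_0=0$. Moreover,

$$
(Ux_0)_j=\sqrt{d/n}\;\xi_j^Ty,\qquad \xi_j=\big(\sqrt nP_nu_{ab}(F,X_j)\big)_{b\le m}.
$$

Given all the factor values, the $\xi_j$ are independent and centered. Their conditional covariance within type $a$ converges to $(Eu_{ab}u_{ac})_{b,c}$, and their fourth moments are bounded. Within each type, the average of $\xi_j$ therefore tends to zero, and the average of $\xi_j\xi_j^T$ tends to that covariance. In particular, $x_0^TUx_0=o_P(1)|y|^2$.

The terms of the quadratic form that involve $x_1$ are $x_1^T\Psi x_1+2x_1^TUx_0$. Their minimum over $x_1$ is $-\kappa^2y^TBy+o_P(1)|y|^2$. The matrix $W$ and the remainder in (9) can be bounded above and below by replacing $\Psi$ with $\Psi\pm o_P(1)I$. The Schur complement of $\hat\Sigma$ on the space of $x_0$ is thus the form

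$$
d\,\Big|\sum_ay_a\lambda_a\Big|^2+y^T\big(D+\kappa\sqrt nP_n\gamma-\kappa^2B+o_P(1)\big)y. \tag{10}
$$

By the central limit theorem, the matrix in (10) converges in law to $H=D+\kappa\mathbf G-\kappa^2B$. If $H$ is positive definite on $N$, compactness of the unit sphere shows that (10) is positive definite for large $d$, locally uniformly in $H$. If $H$ takes a negative value on $N$, so does (10).

Finally, the determinant of $H$ on $N$ is a polynomial in $\mathbf G$ that is nonzero at $\mathbf G=0$. It is therefore almost surely nonzero. This proves (i).

**Proof of Theorem 3.2(ii).** Suppose that $y^TBy=0$. Then $\sum_by_bu_{ab}=0$ almost surely for every $a$. Choose $a$ continuous if there is a continuous type, and arbitrary otherwise. By continuity and full support, for all values $x,x'$ of $X_a$ and all $f$,

$$
\sum_by_bE[I_{ab}(x,X_b')-I_{ab}(x',X_b')\mid F=f]=0. \tag{11}
$$

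If $b$ is continuous, then so is $a$, and the Case I formula shows that the conditional expectation is affine in $f$. If $b$ is discrete, it equals a constant plus

$$
\sum_{s=1}^{l_b}c_{bs}\,\Phi\Big(\frac{\lambda_b^Tf-\Gamma_b^s}{\psi_b}\Big),
$$

where $c_{bs}$ is the increment of $I_{ab}(x,\cdot)-I_{ab}(x',\cdot)$ across the $s$th threshold.

Restrict (11) to a line on which the arguments of $\Phi$ remain nonconstant and distinct up to sign, and differentiate. The resulting Gaussian densities have different rates of decay at $+\infty$. Together with the constant function, they are therefore linearly independent. Hence $y_bc_{bs}=0$ for all discrete $b$ and all $s,x,x'$.

For a discrete $b$ with $y_b\ne0$, this says that $I_{ab}$ is additive, and so is the score $\partial_\rho\ell$. But the score is orthogonal to all additive functions, since the margins do not depend on $\rho$. It must then vanish, contradicting $\mathcal I>0$.

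Thus $y^TBy>0$, and $\mathcal P(\kappa)\to0$ follows. If $n=o(d^2)$, apply (i) to a principal submatrix of size about $\kappa\sqrt n$ with the same type proportions, and let $\kappa\to\infty$. ∎

For the other estimators mentioned in Section 3.2, the delta method gives (9). Differentiating the identity that the estimator returns $\rho$ gives $E[I_{ab}\partial_\rho\ell]=1$, which again excludes additivity.

**Proof of Corollary 3.3.** Lemma 2.1 gives the first claim. Let $n=o(d^2)$, and fix a nonexceptional $\kappa$. We can retain two groups of $\lfloor\kappa\sqrt n/2\rfloor$ variables whose types converge uniformly to $a$ and $b$.

From the same $F$ and $\varepsilon_j$, generate variables of exactly these two types, and mark their quantities by a superscript $0$. Almost sure convergence and the moment bounds give $I_{jk}-I_{jk}^0\to0$ in $L^2$, uniformly. A Frobenius norm bound on the off-diagonal entries then gives

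$$
\big\|(\hat\Sigma-\Lambda\Lambda^T)-(\hat\Sigma^0-\Lambda^0\Lambda^{0T})\big\|=o_P(1),\qquad \|\hat\Sigma-\Lambda\Lambda^T\|=O_P(1).
$$

By (10), there is a unit vector $x\perp\Lambda^0$ with $x^T\hat\Sigma^0x<-c$, with a lower limiting probability that approaches $1-\mathcal P(\kappa)$ as $c\downarrow0$. The angle between $\Lambda$ and $\Lambda^0$ tends to zero. Projecting $x$ onto $\Lambda^\perp$ therefore gives a negative direction for $\hat\Sigma$. Theorem 3.2(ii) applies with $y=(\lambda_b,-\lambda_a)$, and we let $\kappa\to\infty$. ∎

**Proof of Proposition 3.4.** The continuous case is classical. In the discrete case,

$$
w_{jk}=\sum_{r,s}I(x^r,x^s)e_j^re_k^s,\qquad e_j^r=1\{X_j=x^r\}-P(X_j=x^r\mid F).
$$

Given $F$, each vector $e^r$ has independent, centered, bounded coordinates. For a unit vector $x$, the variable $\sum_{j\ne k}x_jx_kw_{jk}$ is therefore centered and uniformly subexponential. Bernstein's inequality and a net of the sphere give $\|W\|=O_P(\sqrt{d/n})$.

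The quadratic terms in (3) have Frobenius norm $O_P(d/n)$. So the remainder in (9) is in fact $O_P(\epsilon+d/n+d\epsilon^3)=o_P(1)$.

Finally, $G=O_P(n^{-1/2})\mathbf 1\mathbf 1^T$ and $U=n^{-1/2}\xi\mathbf 1^T$, where $|\xi|=O_P(\sqrt d)$. Since $|\Sigma^{-1/2}\mathbf 1|=O(1)$, we conclude that $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o_P(1)$. ∎

## S4 Proofs of Lemma 3.5 and Theorem 3.6

**Proof of Lemma 3.5.** Whp the errors are uniformly $O(\epsilon)$ in Case III by Lemma 2.1, and in Case I by the concentration bound for Spearman's rho of Liu et al. (2012).

Consider Case II. Write $\delta=\delta_n$ and $t=\Phi^{-1}(1-\delta)\asymp\sqrt{\log n}$, and let $w(z)$ be $z$ clipped to $[-t,t]$. Let $\hat H$ be the empirical distribution function of the uniform variables $\Phi(Z_{ik})$. Bernstein's inequality on a grid of mesh $1/n$ gives, whp for all $k$ and $u$,

$$
|\hat H(u)-u|\le C\epsilon\sqrt{\min(u,1-u)}+C\epsilon^2.
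$$

Clipping is 1-Lipschitz, and $(\Phi^{-1})'(u)\le C/\min(u,1-u)$. It follows that

$$
\max_{i,k}|\hat f(X_{ik})-w(Z_{ik})|\le C\epsilon/\sqrt\delta=O(n^{-1/3}).
$$

The sum in the denominator of $\check\Sigma_{jk}$ equals $E[Z_jX_j]+O(\epsilon)$, which is bounded below. Hence

$$
\check\Sigma_{jk}=\frac{E[w(Z_k)X_j]}{\sqrt{Ew(Z_k)^2}\;E[Z_jX_j]}+O(n^{-1/3}).
$$

Since $X_j$ is bounded and $E|Z_k-w(Z_k)|=O(\delta/t)$, the numerator is $\Sigma_{jk}E[Z_jX_j]+O(\delta/t)$. Mills' expansion $\phi(t)/\delta=t+t^{-1}+O(t^{-3})$ gives

$$
1-Ew(Z_k)^2=2\{t\phi(t)+(1-t^2)\delta\}=4\delta+O(\delta/t^2).
$$

Thus $\check\Sigma_{jk}=(1+2\delta)\Sigma_{jk}+O(\delta/t)$. ∎

**Proof of Theorem 3.6.** For $x\in\mathbb R^d$, let $\zeta_1$ and $\zeta_2$ be the sums of $x_j\lambda_j$ over the discrete and the continuous variables. Put $\sigma=(\zeta_1+\zeta_2)/2$ and $\zeta=(\zeta_1-\zeta_2)/2$. Then

$$
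x^T(\Sigma+2\delta\Sigma^\times)x=x^T\Psi x+4(1+\delta)|\sigma|^2-4\delta|\zeta|^2. \tag{12}
$$

For prescribed $\zeta_1,\zeta_2$, the minimum of $x^T\Psi x$ is $\zeta_1^TA_1^{-1}\zeta_1+\zeta_2^TA_2^{-1}\zeta_2$. The triangle inequality for this norm gives

$$
\sqrt\mu\,|\zeta|\le\sqrt{x^T\Psi x}+C|\sigma|/\sqrt d.
$$

If $4\delta\le(1-\eta)\mu$, then $4\delta|\zeta|^2\le(1-\eta/2)x^T\Psi x+C_\eta|\sigma|^2/d$. So (12) is at least $c|x|^2$ for large $d$. By Lemma 3.5, the remaining error has operator norm $o(d\delta)=o(1)$. Hence $\check\Sigma\succ0$ whp.

If $4\delta\ge(1+\eta)\mu$, take $\sigma=0$ and let $\zeta$ be a bottom unit eigenvector of $A_1^{-1}+A_2^{-1}$. The minimizing $x$ satisfies $x^T\Psi x=\mu$, so $\|x\|_1^2\le dK\mu\le C$. By (12) and Lemma 3.5, whp

$$
x^T\check\Sigma x=\mu-4\delta+o(\delta)<0. \qquad ∎
$$
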